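# Sequential training versus model averaging in the kernel regime: A distribution-free law of self-knowledge transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Several data sets labeled by the same target can be learned one after another, or learned separately and merged by averaging. For two data sets in the neural tangent kernel (NTK) regime, a replica calculation of Karakida and Akaho found that sequential training generalizes better. We ask whether this is an exact law. We work with their noise-less random target and let the sample sizes be Poisson distributed. We first prove that sequential training on $K$ tasks is never worse than the average of $K$ models, for every kernel, input distribution, mean sample size and $K$. We also determine the exact worst case of the sequential learning curve, given the bias and variance of a single task. It shows that $K$ sequential tasks can lose to $K+1$ averaged models, and are worth at least about $eK$ models when variance dominates. Next, we show that the law singles out this target: for every other power of the kernel spectrum as target covariance, averaging can win by a factor arbitrarily close to $K$. Finally, we consider tasks of exactly $N$ samples. The law then has counterexamples for every $N$, but under polynomial spectral decay it holds asymptotically for almost all $N$, uniformly in $K$.

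## 1 Introduction

When data arrive in separate batches that cannot be pooled, two simple strategies are available. One passes a single model from batch to batch, as in continual learning. The other trains one model per batch from a common initialization and averages the parameters, as in model merging (Wortsman et al., 2022). Sequential training corrects the errors of earlier tasks, but may overwrite what they taught. Averaging divides the variance by the number of models, but leaves the bias unchanged.

Karakida & Akaho (2022, Proposition 3) compared the two strategies in their study of *self-knowledge transfer*, in which all tasks share one target. For two tasks of equal size, they found that the sequential model beats the average for every kernel spectrum. Their derivation uses the replica method, which is a non-rigorous large-sample approximation that sees the data only through the kernel's eigenvalues. It leaves open whether the comparison holds for an actual kernel, whether it extends to more tasks, and why it should hold at all.

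This study answers these questions without the replica method. First, we prove the comparison for all kernels, input distributions and numbers of tasks under Poisson sampling. It follows from a stronger bound, which we show to be optimal (Section 4). The same examples show that the comparison fails for both rougher and smoother targets. Second, we give a sharp bound on the error summed over all later tasks, which tells us when sequential training overtakes even an infinite ensemble (Section 5). Finally, we show what remains true when the sample size is fixed (Section 6).

## 2 Related work

**Continual learning and averaging.** The NTK formulation of sequential training is due to Bennani et al. (2020) and Doan et al. (2021). Karakida & Akaho (2022) computed its learning curves from the replica theory of Bordelon et al. (2020). Rigorous single-task versions of that theory, such as Cheng & Montanari (2024), assume independent or concentrated features.

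Sequential training is also a block Kaczmarz method (Evron et al., 2022). Its worst-case error after $K$ random tasks is now known to be $O(1/K)$; see Schliserman & Koren (2026) and the references there. Averaged Kaczmarz methods were analyzed by Richtárik & Takáč (2020) and Moorman et al. (2021). These works bound the error of each method, which does not order the actual errors on a given problem. To our knowledge, the two-task replica result is the only earlier ordering for general spectra.

**Method of analysis.** We use the second-moment operator of a random projection, as in Agaskar et al. (2014), and bound it by two classical principles. The lower bound is an operator form of the Harris inequality (Harris, 1960), proved by the standard Poisson interpolation (Last & Penrose, 2017). Matrix and ordered-algebra versions of such inequalities appear in Sahi (2008) and Matharu & Aujla (2009). The upper bound is a case of the concavity theorem of Wigner & Yanase (1963) and Lieb (1973), and our proof of it follows the idea of Ando (1979). Our contribution is their combination and the sharp learning-curve bounds that follow.

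Theorem 1 can be read as an arithmetic–geometric mean inequality for random projections. It differs from the conjecture of Recht & Ré (2012), refuted by Lai & Lim (2020), which compares products sampled with and without replacement.

## 3 Preliminaries

### 3.1 Sequential training in the NTK regime

Let $\Theta(x,x')=\psi(x)^\top\psi(x')$ be a kernel with a measurable feature map into a separable real Hilbert space. Inputs are i.i.d. from a distribution $p$, and we assume only $0<\mathbb E\,\Theta(x,x)<\infty$. The operator $\Sigma=\mathbb E[\psi(x)\psi(x)^\top]$ has the Mercer eigenvalues $\eta_1\ge\eta_2\ge\cdots$. We call a kernel *normalized* if $\Theta(x,x)=1$.

All tasks have noise-less labels from the target of Karakida and Akaho,
$$
\bar f(x)=\bar w^\top\psi(x),\qquad \bar w\sim\mathcal N(0,\Sigma), \tag{1}
$$
drawn independently of the inputs. Task $k$ has inputs $X_k$ and labels $y_k=\bar f(X_k)$, and the sets $X_k$ are i.i.d. Starting from $f_0=0$, sequential training gives
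$$
f_k(x)=f_{k-1}(x)+\Theta(x,X_k)\,\Theta(X_k,X_k)^{+}\,\big(y_k-f_{k-1}(X_k)\big),
$$
where $+$ denotes the pseudo-inverse. The model average $f_K^{ave}$ is the mean of the $K$ models trained from zero on the individual tasks.

Let $P(X)$ be the orthogonal projection onto $\{\psi(x):x\in X\}^\perp$, and put $P_k=P(X_k)$. The coefficient vectors of $\bar f-f_K$ and $\bar f-f_K^{ave}$ are
$$
P_K\cdots P_1\bar w\qquad\text{and}\qquad \tfrac1K(P_1+\dots+P_K)\bar w .
$$
We write $E_K$ and $E_K^{ave}$ for their squared test errors, averaged over the test input, the samples and the target.

**Remark (sample sizes).** Except in Section 6, each task has a Poisson number of samples with mean $N>0$, and an empty task changes nothing. This occurs when tasks are equal time windows of a Poisson stream. It also occurs when a data set of Poisson size is split by assigning every sample to a uniformly random task.

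### 3.2 Learning curve of the model average

We use the Hilbert–Schmidt inner product $\langle H,H'\rangle=\operatorname{tr}(H^\top H')$ and its norm. The symbol $A\otimes A'$ denotes the map $H\mapsto AHA'$, which is positive semi-definite when $A,A'\succeq0$. Define
$$
\bar P=\mathbb E P,\qquad T=\mathbb E[P\otimes P],\qquad D=\bar P\otimes\bar P .
$$
Both $T$ and $D$ lie between $0$ and $I$. Independence of the tasks gives
$$
E_K=\langle\Sigma,T^K\Sigma\rangle,\qquad E_K^{ave}=B+\frac VK, \tag{2}
$$
where
$$
B=\langle\Sigma,D\Sigma\rangle,\qquad V=E_1-B=\mathbb E\|\Sigma^{1/2}(P-\bar P)\Sigma^{1/2}\|^2
$$
are the bias and variance of a single task. In particular, $E_K$ is non-increasing in $K$.

We denote the variance fraction by $\gamma=V/E_1$. Then $E_2^{ave}=(1-\gamma/2)E_1$, so $\gamma$ is the exact counterpart of the constant with the same name in the replica theory.

## 4 Comparison between sequential training and averaging

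Define
$$
\Phi_K(\gamma)=\max_{0\le q\le1}\;q^{K-1}\Big(\sqrt{(1-\gamma)\,q}+\sqrt{\gamma\,(1-q)}\Big)^2 . \tag{3}
$$

**Theorem 1.** *For every kernel, every input distribution, every $N>0$ and every $K\ge2$,*
$$
E_K\;\le\;\Phi_K(\gamma)\,E_1\;\le\;E_K^{ave}. \tag{4}
$$
*The second inequality is strict whenever $\gamma>0$.*

For two tasks, $\Phi_2(\gamma)=(1+\sqrt{1-\gamma})^2/4$, and the first inequality becomes
$$
\sqrt{E_2}\le\tfrac12\big(\sqrt{E_1}+\sqrt B\big).
$$
Thus, in root-mean-square error, the second task takes us at least halfway from one model to an infinite ensemble.

The proof is in Section A. The only property of the data that it uses is the following.

**Lemma 2.** $D\preceq T\preceq D^{1/2}$.

The lower bound holds because every additional sample makes $P$ smaller, so that $P$ is positively correlated with itself. The upper bound says that a direction can survive a task in mean square only if it also survives in the mean. Hence the part of the error that sequential training removes slowly is mostly bias, which averaging cannot remove either.

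**Regularization and unbalanced sizes.** Theorem 1 also holds when each task is fitted by least squares with a fixed L2 penalty toward its initial parameters. It holds as well when the Poisson means of the tasks are themselves i.i.d. with an arbitrary distribution. Both extensions are proved in Section A.1.

### 4.1 How many averaged models a sequence is worth

The function $\Phi_K$ is the exact worst case.

**Theorem 3.** *Fix $K\ge2$ and $\gamma_0\in(0,1)$. There is a sequence of normalized finite-rank kernels, input distributions and mean sizes $N$ along which*
$$
\gamma\to\gamma_0,\qquad E_K/E_1\to\Phi_K(\gamma_0).
$$

The construction is in Section B. It has many high-variance modes that one task learns almost perfectly. Their error leaks into a smaller group of modes that are learned more slowly.

**Bias-dominated tasks.** Put $\gamma=\sin^2\theta$ and take $q=\cos^2(\theta/K)$ in (3). Together with (4), this gives
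$$
\Phi_K(\gamma)=1-\gamma+\gamma/K+O(\gamma^2).
$$
For small $\gamma$, this exceeds $1-\gamma+\gamma/(K+1)$. By Theorem 3, there are problems with $E_K>E_{K+1}^{ave}$. So $K$ is exactly the largest number of averaged models that $K$ sequential tasks are guaranteed to match.

**Variance-dominated tasks.** We have $\Phi_K(1)=(K-1)^{K-1}/K^K$. When $\gamma$ is close enough to $1$, sequential training on $K$ tasks therefore beats an average of $M$ models for any
$$
M<\frac{K^K}{(K-1)^{K-1}}\sim eK .
$$

### 4.2 Where averaging wins

The choice of target (1) may look like a convenience, but it is essential. So is the fact that each averaged model has seen only one task.

**Proposition 4.** *Each of the following occurs for some normalized finite-rank kernel, input distribution and $N$.*

*(i) For any given $s\ge0$ with $s\ne1$, any $K\ge2$ and any $\beta<K$, the target $\bar w\sim\mathcal N(0,\Sigma^s)$ has $E_K>\beta E_K^{ave}$.*

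*(ii) For the target (1) and any given $\beta<2$, the error $E_4$ exceeds $\beta$ times the error of the average of two independent two-task sequential models.*

Part (i) includes the Gaussian process prior $s=0$. Part (ii) shows that merging can become useful once the merged models have themselves been trained sequentially. Both are proved in Section B.3.

## 5 Learning curves over long sequences

The model average stops improving at $B$, while sequential training continues to zero. To quantify this, define
$$
\kappa^2=\mathbb E\big[(\psi(x)^\top P\psi(x))^2\big],
$$
where $x$ is an independent test input. This is the mean square of the Gaussian process posterior variance after one task.

**Theorem 5.** *Assume $\mathbb E\,\Theta(x,x)^2<\infty$. Then*
$$
\sum_{K=2}^\infty E_K\le E_1+\frac{\kappa^2}{N}, \tag{5}
$$
*and for every $K\ge3$,*
$$
E_K\le\frac{E_1+\kappa^2/N}{e\,(K-2)}\le\frac{2\,\mathbb E\,\Theta(x,x)^2}{e\,N(K-2)} . \tag{6}
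$$

Section C gives the proof. It follows that sequential training beats an infinite ensemble as soon as $K>2+(E_1+\kappa^2/N)/(eB)$.

Inequality (5) and the first bound in (6) are sharp. Take $\Theta(x,x')=\mathbf 1\{x=x'\}$ on $d$ equally likely points. Then $E_K=e^{-KN/d}/d$ and $\kappa^2=e^{-N/d}$. As $d\to\infty$, both sides of (5) tend to $1/N$, and the first bound in (6) is asymptotically attained at $K\approx d/N$.

## 6 Tasks of a fixed size

We now give every task exactly $N$ samples. Equation (2) remains valid, but Theorem 1 does not.

**Proposition 6.** *For $N=1$, there is a normalized kernel with $E_2>E_2^{ave}$. For every $N$, there are a kernel, an input distribution and a $K$ with $E_K>E_K^{ave}$.*

This does not contradict the replica result, which concerns large $N$ for a given kernel. In that limit, we can recover the comparison.

**Theorem 7.** *Fix a kernel and an input distribution with $\eta_j\ge c\,j^{-\alpha}$ for some $c,\alpha>0$ and all $j$. There is a set $\mathcal N$ of integers of natural density one such that*
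$$
\sup_{K\ge2}\frac{E_K}{E_K^{ave}}\le1+O(N^{-1/12})\qquad(N\in\mathcal N).
$$

No assumption is made on the eigenfunctions. The theorem covers the ReLU NTK with uniform inputs on a sphere of any fixed dimension, whose eigenvalues decay polynomially (Bietti & Bach, 2021). The excluded sizes are those just after an abrupt drop of the single-task error or bias. Both results are proved in Section D.

## 7 Discussion

The advantage of sequential training over averaging is an exact property of kernel regression under Poisson sampling. It needs neither Gaussian features nor large samples. It does need the target covariance to match the operator that measures the test error, because this makes both learning curves quadratic forms in the same vector $\Sigma$.

Our results do not cover label noise or dissimilar targets. We also do not know whether the exceptional set in Theorem 7 can be removed for the ReLU NTK. Proposition 4(ii) raises a further question: which arrangement of sequential steps and merges is best for a given number of tasks?

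## Reproducibility Statement

All claims are theoretical and no experiments are used. The Supplementary Materials contain the proofs and state the standard results on which they rely.

---

# Supplementary Materials

Sample sets are multisets. For $\nu\sim\mathrm{Poisson}(\lambda)$, we use the standard tail bound
$$
\Pr(|\nu-\lambda|\ge h)\le2\exp\Big(-\frac{h^2}{2(\lambda+h)}\Big). \tag{S.1}
$$

## A Proof of Theorem 1

### A.1 Lemma 2

We use only that $0\preceq P(X)\preceq I$ and that $P(X\cup x)\preceq P(X)$.

**Lower bound.** Fix a Hilbert–Schmidt operator $H$. Let $Z,Z',Z''$ be independent Poisson samples with mean sizes $a,b,c$. Put $X'=Z\cup Z'$ and $X''=Z\cup Z''$, and define
$$
g(a,b,c)=\mathbb E\,\langle H,\,P(X')\,H\,P(X'')\rangle .
$$
Then $g(0,N,N)=\langle H,DH\rangle$ and $g(N,0,0)=\langle H,TH\rangle$.

The function $g$ is a triple Poisson series with bounded coefficients, so we may differentiate it term by term. The derivative in a mean size is the expected change caused by adding an independent input $x$ to the corresponding sample. Thus $\partial_a$ adds $x$ to both $X'$ and $X''$, while $\partial_b$ and $\partial_c$ each add it to one of them. Set
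$$
U'=P(X')-P(X'\cup x)\succeq0,\qquad U''=P(X'')-P(X''\cup x)\succeq0.
$$
Combining the three derivatives gives
$$
(\partial_a-\partial_b-\partial_c)\,g=\mathbb E\,\langle H,U'HU''\rangle\ge0 .
$$
Hence $g(t,N-t,N-t)$ is non-decreasing on $[0,N]$, and $D\preceq T$.

**Upper bound.** For $\epsilon>0$, put $\mathcal L=(\bar P+\epsilon I)\otimes I$ and $\mathcal R=I\otimes(\bar P+\epsilon I)$. These operators are positive, invertible and commute. By Cauchy–Schwarz and $P^2\preceq P$,
$$
|\langle H,TH'\rangle|=|\mathbb E\langle PH,H'P\rangle|\le\langle H,\mathcal LH\rangle^{1/2}\langle H',\mathcal RH'\rangle^{1/2}.
$$
So $\mathcal L^{-1/2}T\mathcal R^{-1/2}$ has operator norm at most $1$. It is similar, through $(\mathcal R\mathcal L^{-1})^{1/4}$, to the self-adjoint operator $(\mathcal{LR})^{-1/4}T(\mathcal{LR})^{-1/4}$. The latter therefore has spectral radius at most $1$, which means $T\preceq(\mathcal{LR})^{1/2}$. Letting $\epsilon\to0$ gives $T\preceq D^{1/2}$. ∎

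**Extensions.** With an L2 penalty of strength $\lambda$, the error vector is multiplied by
$$
P(X)=\lambda\Big(\lambda I+\sum_{x\in X}\psi(x)\psi(x)^\top\Big)^{-1},
$$
which has both properties used above.

If the mean size $N$ is random, the upper bound is unaffected. Let $\bar P_N=\mathbb E[P\mid N]$, and let $N'$ be an independent copy of $N$. The lower bound at each fixed mean gives
$$
T\succeq\mathbb E[\bar P_N\otimes\bar P_N]=D+\tfrac12\,\mathbb E\big[(\bar P_N-\bar P_{N'})\otimes(\bar P_N-\bar P_{N'})\big]\succeq D .
$$
The last step holds because $\bar P_N$ is monotone in $N$, so each difference is positive or negative semi-definite. Equation (2) holds in both settings, and the rest of the proof is unchanged.

### A.2 From Lemma 2 to the learning curve

We prove a slightly more general statement, which is needed in Section D.

**Lemma 8.** *Suppose $0\preceq D\preceq T\preceq D^{1/2}\preceq I$ and $0\preceq T'\preceq T$. Put*
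$$
B=\langle\Sigma,D\Sigma\rangle,\qquad V=\langle\Sigma,(T-D)\Sigma\rangle,\qquad \Delta=\langle\Sigma,(T-T')\Sigma\rangle.
$$
*Then, for $K\ge2$,*
$$
\langle\Sigma,T'^K\Sigma\rangle^{1/2}\le\max_{0\le q\le1}q^{(K-1)/2}\Big(\sqrt{Bq}+\sqrt{V(1-q)}\Big)+\sqrt{\frac{\Delta}{K-1}} .
$$
*The maximum is at most $\sqrt{B+V/K}$, with strict inequality if $V>0$.*

*Proof.* Let $m_k=\langle\Sigma,T'^k\Sigma\rangle$. These are the moments of a positive measure on $[0,1]$. We may assume $m_K>0$. Then all $m_k$ are positive, and $m_{k+1}/m_k$ is non-decreasing in $k$. Define the unit vector $H$ and the number $t$ by
$$
H=\frac{T'^{K-1}\Sigma}{\sqrt{m_{2K-2}}},\qquad t=\langle H,T'H\rangle=\frac{m_{2K-1}}{m_{2K-2}} .
$$
Monotonicity of the ratios gives $m_{2K-2}\le t^{K-2}m_K$. Since $\langle\Sigma,T'H\rangle=m_K/\sqrt{m_{2K-2}}$, we obtain
$$
\sqrt{m_K}\le t^{(K-2)/2}\,\langle\Sigma,T'H\rangle . \tag{S.2}
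$$

Put $z=\langle H,TH\rangle$, $d=\langle H,DH\rangle$ and $q=d/z$. The hypotheses give $d\le z\le\langle H,D^{1/2}H\rangle\le\sqrt d$, and hence
$$
0<t\le z\le q\le1 .
$$
Write $T'=D+(T-D)-(T-T')$ and apply Cauchy–Schwarz to each of the three positive forms:
$$
\begin{aligned}
\langle\Sigma,T'H\rangle&\le\sqrt{Bd}+\sqrt{V(z-d)}+\sqrt{\Delta(z-t)}\\
&\le\sqrt q\,\Big(\sqrt{Bq}+\sqrt{V(1-q)}\Big)+\sqrt{\Delta(1-t)} .
\end{aligned}
$$
Insert this into (S.2). The first claim follows from $t\le q$ and
$$
(K-1)\,t^{K-2}(1-t)\le\sum_{j=0}^{K-2}t^j(1-t)\le1.
$$

For the second claim, Cauchy–Schwarz gives
$$
\Big(\sqrt{Bq}+\sqrt{V(1-q)}\Big)^2\le(B+V/K)\,\big(K-(K-1)q\big).
$$
The scalar arithmetic–geometric mean inequality gives $q^{K-1}(K-(K-1)q)\le1$, with equality only at $q=1$. At $q=1$ the maximized expression equals $\sqrt B$, which is less than $\sqrt{B+V/K}$ if $V>0$. ∎

Taking $T'=T$ and using (2) proves Theorem 1. ∎

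## B Proofs of Theorem 3 and Proposition 4

We first analyze a random projection together with freely chosen weight matrices. We then realize both by one normalized kernel. All limits are as $n\to\infty$.

### B.1 A projection with two groups of modes

Fix $q\in(0,1)$, and set
$$
r=\sqrt{q(1-q)},\qquad m=\lceil n^{3/2}\rceil,\qquad \epsilon=n^{-2},\qquad \lambda=m+(1-q)n .
$$
Let $\Pi_1,\Pi_2$ be the coordinate projections of $\mathbb R^m\oplus\mathbb R^n$. Draw $\nu\sim\mathrm{Poisson}(\lambda)$ vectors from $\mathcal N(0,\Pi_1+\epsilon\Pi_2)$, and let $P$ project onto their orthogonal complement. In this subsection, $T$ and $D$ refer to this $P$.

Given $\nu<m+n$, the range of $P$ has dimension $k=m+n-\nu$. The null space of a standard Gaussian matrix is uniformly distributed. So the range of $P$ has the law of the column space of
$$
\begin{pmatrix}\sqrt\epsilon\,g_1\\ g_2\end{pmatrix},
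$$
where $g_1\in\mathbb R^{m\times k}$ and $g_2\in\mathbb R^{n\times k}$ are independent standard Gaussian matrices. With $W_i=g_i^\top g_i$, the nonzero eigenvalues of $P\Pi_1P$ are those of $\epsilon W_1(W_2+\epsilon W_1)^{-1}$.

For $a\ge k$, the singular values of an $a\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001). Combine this with (S.1). Outside an event of probability $O(e^{-cn^{0.3}})$, we have
$$
|k-qn|\le n^{0.9},\qquad \|W_1/m-I\|_{op}=o(1),\qquad c\,I\preceq W_2/n\preceq C\,I,
$$
with constants $c,C>0$ depending on $q$. Since $\epsilon m/n\to0$, the min–max principle shows that the nonzero eigenvalues of $P\Pi_1P$ equal those of $\epsilon mW_2^{-1}$ up to a uniform factor $1+o(1)$.

The spectrum of $W_2/n$ converges to the Marchenko–Pastur law of ratio $q$, whose first two inverse moments are $(1-q)^{-1}$ and $(1-q)^{-3}$. The exceptional event contributes less than any inverse power of $n$ to the following traces. Therefore
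$$
\tau_1:=\mathbb E\operatorname{tr}(P\Pi_1)\sim\frac{\epsilon m\,q}{1-q},\qquad
\tau_2:=\mathbb E\operatorname{tr}\big[(P\Pi_1)^2\big]\sim\frac{\epsilon^2m^2\,q}{n(1-q)^3} .
$$
In particular, $\tau_1\asymp n^{-1/2}$ and $\tau_2\asymp n^{-2}$.

Define $F=\Pi_1/\sqrt{\tau_2}$ and $G=\Pi_2/\sqrt n$. They are orthogonal, with $\|F\|^2\asymp n^{7/2}$ and $\|G\|=1$. Using $\Pi_2=I-\Pi_1$, we find
$$
\langle F,TF\rangle=1,\qquad
\langle F,TG\rangle=\frac{\tau_1-\tau_2}{\sqrt{n\tau_2}}\to r,\qquad
\langle G,TG\rangle=\frac{\mathbb E\operatorname{tr}P-2\tau_1+\tau_2}{n}\to q .
$$

The law of $P$ is invariant under $O(m)\times O(n)$, so $T$ preserves the span of $F$ and $G$. Since $\|F\|\to\infty$, it follows that $TF=rG+o(1)$ and $TG=qG+o(1)$ in norm. The same invariance gives
$$
\bar P=\frac{\tau_1}{m}\,\Pi_1+(q+o(1))\,\Pi_2.
$$
Thus $\langle F,DF\rangle=\tau_1^2/(m\tau_2)\to0$, $\langle F,DG\rangle=0$ and $\langle G,DG\rangle\to q^2$.

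Now let $S=aF+bG$ and $S'=a'F+b'G$ have convergent coefficients, and denote their limits by the same letters. Writing $\langle S,T^KS'\rangle=\langle TS,T^{K-2}TS'\rangle$, we conclude that
$$
\begin{aligned}
\langle S,DS'\rangle&\to q^2bb',\\
\langle S,TS'\rangle&\to aa'+r(ab'+a'b)+qbb',\\
\langle S,T^KS'\rangle&\to q^{K-2}(ra+qb)(ra'+qb')\qquad(K\ge2).
\end{aligned}\tag{S.3}
$$

### B.2 Realization by a normalized kernel

Take $S=aF+bG$ with convergent coefficients $a,b\ge1/\log n$, and put $\delta=n^{-20}$. The input is the unit vector
$$
\psi=\big(\sqrt{1-|v|^2},\,v\big)\in\mathbb R\oplus\mathbb R^{m+n},
$$
and the kernel is the inner product. The vector $v$ has three types:

1. With probability $1/2$, $v=0$.
2. With probability $1/2-\delta$, $v=\delta^2g/|g|$, where $g\sim\mathcal N(0,\Pi_1+\epsilon\Pi_2)$.
3. With probability $\delta$, $v=\delta S^{1/2}\xi$, where $\xi$ has independent uniform signs as entries.

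For large $n$, $|v|<1$. Set $N=\lambda/(1/2-\delta)$, so that each task has $\mathrm{Poisson}(\lambda)$ inputs of type 2.

By symmetry, $\Sigma=\sigma_0\oplus\delta^3\tilde S$, where $\tilde S=\tilde aF+\tilde bG$ and $\|\tilde S-S\|_{op}\le\delta$. Hence $\tilde a/a\to1$ and $\tilde b/b\to1$.

Consider the target covariance $\Sigma^s$, and write $\tilde S^s=\zeta S'$ with $S'=a'F+b'G$. For $s=1$, take $\zeta=1$. Otherwise, normalize by $a'+b'=1$. In both cases the scale $\Lambda=\delta^{3+3s}\zeta$ is at least an inverse power of $n$.

Every error that we consider has the form $\mathbb E\operatorname{tr}(\Sigma M\Sigma^sM^\top)$, where $M$ is a contraction built from a fixed number of task projections. There are three cases.

- Some task has no input of type 1. This has probability $O(e^{-N/2})$, and the trace is at most $1$. The contribution is $o(\Lambda)$.
- Every task has an input of type 1, and some task has one of type 3. This has probability $O(N\delta)$. Each projection vanishes on the first coordinate, so the trace is at most $\Lambda\|\tilde S\|\|S'\|=O(\Lambda n^{7/2})$. The contribution is again $o(\Lambda)$.
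- Otherwise, every task projection equals $0\oplus P$, with $P$ as in Section B.1.

Replacing the projections by $0\oplus P$ in the first two cases also changes the expectation by $o(\Lambda)$. Thus, after division by $\Lambda$, the errors of this kernel have the limits given by (S.3).

### B.3 Choice of the parameters

All errors below are divided by $\Lambda$.

**Theorem 3.** Let $q$ maximize (3) at $\gamma_0$. The bracket in (3) increases up to $q=1-\gamma_0$, has zero derivative there, and has derivative $-\infty$ at $q=1$. Since $q^{K-1}$ has positive derivative, the maximizer lies in $(1-\gamma_0,1)$. Take $s=1$ and
$$
b=\frac{\sqrt{1-\gamma_0}}{q},\qquad a=\sqrt{\gamma_0}-rb .
$$
The condition $q>1-\gamma_0$ is exactly $a>0$. By (S.3),
$$
B\to1-\gamma_0,\qquad E_1\to(a+rb)^2+q^2b^2=1,
$$
$$
E_K\to q^{K-2}\big(r\sqrt{\gamma_0}+q\sqrt{1-\gamma_0}\big)^2=\Phi_K(\gamma_0).
$$
Section B.2 applies to $B$ as well, because $B=2E_2^{ave}-E_1$. ∎

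**Proposition 4(i).** The ratio of the two eigenvalues of $aF+bG$ is $(a/b)R_n$, where $R_n=\sqrt{n/\tau_2}\asymp n^{3/2}$. Therefore
$$
a'/b'=(\tilde a/\tilde b)^s\,R_n^{\,s-1}.
$$
For $s<1$, take $(a,b)=(1,1/\log n)$, which gives $(a',b')\to(0,1)$. For $s>1$, take $(a,b)=(1/\log n,1)$, which gives $(a',b')\to(1,0)$.

With target covariance $\Sigma^s$, the errors are
$$
E_K=\langle\Sigma,T^K\Sigma^s\rangle,\qquad
E_K^{ave}=\tfrac1K\langle\Sigma,T\Sigma^s\rangle+\big(1-\tfrac1K\big)\langle\Sigma,D\Sigma^s\rangle,
$$
where $T$ and $D$ now belong to the kernel of Section B.2. In both cases, (S.3) gives $E_K\to rq^{K-1}$ and $E_K^{ave}\to r/K$. The ratio tends to $Kq^{K-1}$, and we take $q$ close to $1$.

**Proposition 4(ii).** Take $s=1$ and $(a,b)=(1,1/\log n)$. Then $E_4\to q^2r^2$, $E_2\to r^2$ and $B\to0$. The average of two independent two-task models has error
$$
\tfrac12E_2+\tfrac12\langle\Sigma,D^2\Sigma\rangle\to r^2/2,
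$$
because $0\preceq D^2\preceq D$. The ratio tends to $2q^2$, and we again take $q$ close to $1$. ∎

## C Proof of Theorem 5

For $x\in X$, let $a_x=P(X\setminus x)\psi(x)$ be the leave-one-out residual feature. Define
$$
\Xi=\frac1N\sum_{x\in X}a_xa_x^\top .
$$
Each $a_x$ lies in the span of $\psi(X)$, so $P\Xi P=0$ for $P=P(X)$.

We use the Mecke formulas (Last & Penrose, 2017):
$$
\mathbb E\sum_{x\in X}g(x,X\setminus x)=N\,\mathbb Eg(x,X),\qquad
\mathbb E\sum_{x\ne x'}g(x,x',X\setminus\{x,x'\})=N^2\,\mathbb Eg(x,x',X).
$$
The second sum is over ordered pairs of distinct sample indices, and on the right $x,x'$ are fresh inputs. These formulas give $\mathbb E\,\Xi=T\Sigma$ and
$$
\mathbb E\|\Xi\|^2=\frac{\kappa^2}N+\mathbb E\Big[\big(\psi(x)^\top P(X\cup x')\,P(X\cup x)\,\psi(x')\big)^2\Big].
$$

Put $u=P\psi(x)$ and $u'=P\psi(x')$. The inner product in the last term vanishes if either vector is zero. Otherwise it equals
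$$
\Big(u-\frac{u^\top u'}{|u'|^2}u'\Big)^{\!\top}\Big(u'-\frac{u^\top u'}{|u|^2}u\Big)
=-(u^\top u')\Big(1-\frac{(u^\top u')^2}{|u|^2|u'|^2}\Big).
$$
Its square is at most $(u^\top u')^2$, whose expectation is $E_1$. Hence $\mathbb E\|\Xi\|^2\le A:=E_1+\kappa^2/N$.

Since $P\otimes P$ is an orthogonal projection, $\mathbb E\|H-PHP\|^2=\langle H,(I-T)H\rangle$. For every $H$, we therefore have
$$
\langle T\Sigma,H\rangle^2=\big(\mathbb E\langle\Xi,H-PHP\rangle\big)^2\le A\,\langle H,(I-T)H\rangle . \tag{S.4}
$$
Take $H=\sum_{k=1}^nT^k\Sigma$ and put $s_n=\sum_{K=2}^{n+1}E_K$. Then $\langle T\Sigma,H\rangle=s_n$, and
$$
\langle H,(I-T)H\rangle=\langle H,T\Sigma-T^{n+1}\Sigma\rangle\le s_n.
$$
So (S.4) gives $s_n\le A$ for every $n$, which proves (5).

Write $E_K=\int t^K\,d\mu(t)$, where $\mu$ is the spectral measure of $T$ at $\Sigma$. Then (5) says $\int t^2(1-t)^{-1}d\mu\le A$. The first bound in (6) follows from
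$$
t^{K-2}(1-t)\le(1-t)e^{-(K-2)(1-t)}\le\frac1{e(K-2)} .
$$

For the second bound, note that $\kappa^2\le\mathbb E\,\Theta(x,x)^2$. The operator $\hat\Sigma=N^{-1}\sum_{x\in X}\psi(x)\psi(x)^\top$ satisfies $P\hat\Sigma P=0$, so
$$
E_1=\mathbb E\|P(\Sigma-\hat\Sigma)P\|^2\le\mathbb E\|\Sigma-\hat\Sigma\|^2=\frac{\mathbb E\,\Theta(x,x)^2}{N},
$$
where the last equality again follows from the Mecke formulas. ∎

## D Proofs for tasks of a fixed size

### D.1 Proposition 6

In both examples, $P=uu^\top$ for a random unit vector $u$. With $u',u_1,\dots,u_K$ independent copies of $u$, we have $E_1=\mathbb E(u^\top\Sigma u)^2$, $B=\mathbb E(u^\top\Sigma u')^2$ and, for $K\ge2$,
$$
E_K=\mathbb E\Big[(u_1^\top\Sigma u_1)(u_K^\top\Sigma u_K)\prod_{k<K}(u_k^\top u_{k+1})^2\Big].
$$

For the first claim, take the two equally likely features $(\sqrt{1-\epsilon},\pm\sqrt\epsilon)$. Then $u_\pm=(\mp\sqrt\epsilon,\sqrt{1-\epsilon})$, and
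$$
u_\pm^\top\Sigma u_\pm=2\epsilon(1-\epsilon),\qquad u_+^\top\Sigma u_-=0,\qquad u_+^\top u_-=1-2\epsilon .
$$
Thus $E_2^{ave}=\frac34E_1$, while $E_2=\frac12\big(1+(1-2\epsilon)^2\big)E_1$. The latter is larger for $\epsilon=1/10$.

For the second claim, let $x$ be uniform on $[-1,1]$, and take
$$
\psi(x)=(1,x,\dots,x^{N-1},\sqrt\epsilon\,x^N).
$$
Let $\omega(x)=x^N+\sum_{j<N}c_jx^j$ be the monic polynomial vanishing at the $N$ inputs. Its coefficients are bounded in terms of $N$. Almost surely, $u$ is the normalization of $(\sqrt\epsilon c_0,\dots,\sqrt\epsilon c_{N-1},1)$.

As $\epsilon\to0$, we have $u^\top u'\to1$ and $u^\top\Sigma u'/\epsilon\to\langle\omega,\omega'\rangle_{L^2(p)}$, uniformly in the samples. For each fixed $K\ge2$, it follows that
$$
\frac{E_K}{\epsilon^2}\to\mathbb E\big[\|\omega\|_{L^2}^2\|\omega'\|_{L^2}^2\big],\qquad
\frac{E_K^{ave}}{\epsilon^2}\to\frac1K\,\mathbb E\|\omega\|_{L^2}^4+\Big(1-\frac1K\Big)\mathbb E\langle\omega,\omega'\rangle_{L^2}^2 .
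$$
The monic polynomials $\omega$ and $\omega'$ are almost surely distinct, so Cauchy–Schwarz is strict. We choose $K$ large and then $\epsilon$ small. ∎

### D.2 Theorem 7

Let $T_n$, $\bar P_n$, $E_{1,n}$ and $B_n$ denote the single-task quantities for exactly $n$ samples. If $0\preceq P'\preceq P$, then $P'\otimes P'\preceq P\otimes P$. Hence all four quantities are non-increasing in $n$.

We have $\operatorname{tr}(I-\bar P_n)\le n$, so in the eigenbasis of $\Sigma$ the first $2n$ diagonal entries of $\bar P_n$ sum to at least $n$. Therefore
$$
\|\Sigma\|^2\ge E_{1,n}\ge B_n\ge\eta_{2n}^2\sum_{i\le2n}(\bar P_n)_{ii}^2\ge\frac n2\,\eta_{2n}^2 . \tag{S.5}
$$
By assumption, the right side is at least an inverse power of $n$, up to a constant.

**Choice of the sample sizes.** Let $L$ be a large power of two, and put $h=\lceil L^{2/3}\rceil$. For $L\le N<2L$, define
$$
\ell(N)=\log\frac{E_{1,N-2h}}{E_{1,N}}+\log\frac{B_{N-2h}}{B_N}.
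$$
Both terms are non-negative. Telescoping and (S.5) give
$$
\sum_{L\le N<2L}\ell(N)=O(h\log L).
$$
Let $\mathcal N$ contain those $N\in[L,2L)$ with $\ell(N)\le L^{-1/6}$. This excludes $O(L^{5/6}\log L)$ values from each such interval, so $\mathcal N$ has density one.

**Comparison with a Poisson task.** Fix $N\in\mathcal N\cap[L,2L)$. Let $T,D,B,V$ refer to a task of size $\nu\sim\mathrm{Poisson}(N-h)$. By (S.1),
$$
\delta:=\Pr\big(\nu\notin[N-2h,N]\big)\le2e^{-L^{1/3}/4}.
$$
Monotonicity gives $T=\mathbb E\,T_\nu\succeq(1-\delta)T_N=:T'$.

The bias is a convex function of $\bar P$, so $B\le\mathbb E\,B_\nu$. Using $\ell(N)\le L^{-1/6}$ and (S.5), we obtain
$$
\begin{aligned}
B+V&\le E_{1,N-2h}+\delta\|\Sigma\|^2\le\big(1+O(L^{-1/6})\big)E_{1,N},\\
B&\le B_{N-2h}+\delta\|\Sigma\|^2\le\big(1+O(L^{-1/6})\big)B_N .
\end{aligned}
$$

The fixed-size errors are $E_K=\langle\Sigma,T_N^K\Sigma\rangle$ and $E_K^{ave}=E_{1,N}/K+(1-1/K)B_N$. Also, $\Delta=B+V-(1-\delta)E_{1,N}$ is $O(L^{-1/6})E_{1,N}$. Uniformly in $K\ge2$, we thus have
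$$
B+\frac VK\le\big(1+O(L^{-1/6})\big)E_K^{ave},\qquad
\frac{\Delta}{K-1}=O(L^{-1/6})\,E_K^{ave}.
$$
Lemmas 2 and 8 now yield
$$
(1-\delta)^K E_K\le\big(1+O(L^{-1/12})\big)E_K^{ave}.
$$

**Uniformity in the number of tasks.** Put $K_0=\lceil e^{L^{1/4}}\rceil$. For $K\le K_0$, we have $(1-\delta)^K=1-O(1/L)$, which proves the claim. For $K>K_0$, we use $E_K\le E_{K_0}$ together with
$$
E_{K_0}^{ave}\le B_N+\frac{\|\Sigma\|^2}{K_0}\le\big(1+O(1/L)\big)B_N\le\big(1+O(1/L)\big)E_K^{ave},
$$
where the middle step follows from (S.5). ∎
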